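\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Qs}{Q^{\star}}
\newcommand{\Ms}{M^{\star}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\OptEst}{\mathbf{OptEst}}
\newcommand{\Err}{\mathbf{Err}}
\newcommand{\odec}{\textup{\textsf{o-dec}}}

\title{A Short Proof of the Model-Free Guarantees for\\ Optimistic Estimation-to-Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{source} bound the regret of Optimistic Estimation-to-Decisions by a decision-estimation coefficient plus an estimation error, and deduce guarantees for model-free reinforcement learning. Most of their proof is an analysis of a two-timescale exponential weights estimator, which takes fourteen lemmas. We give a short, self-contained proof of these guarantees for the same estimators. With high probability, the two-timescale distribution is pointwise close to ordinary exponential weights run by a learner who knows the Bellman operator. It therefore suffices to analyze that learner and change measure once. The comparison also shows that the unmodified estimator attains $\sqrt T$ regret up to logarithmic factors.
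\end{abstract}

\section{Introduction}

Estimation-to-Decisions \citep{dec} turns an online estimator into an algorithm for interactive decision making. Its original guarantees pay for estimating an entire model of the environment. \citet{source}, henceforth FGQRS, showed that estimating a value function is enough if the estimator carries the optimistic bonus of \citet{zhang}. For bilinear classes they obtain regret of order $T^{3/4}$ with on-policy estimation, $T^{5/6}$ in general, and $T^{2/3}$ under Bellman completeness.

Their argument has three parts: a general reduction, a bound on the optimistic decision-estimation coefficient (DEC), and bounds on the estimation error. The reduction, which they state as their main theorem (Theorem 2.1, batched in Theorem 2.2), is proved by adding and subtracting one term.\footnote{Numbered results of FGQRS refer to the arXiv version.} We include that step and claim no simplification of it. The difficulty lies in bounding its right-hand side, above all in their main estimation theorem (Theorem B.1). This is where our proof is simpler.

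\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorem B.1 of FGQRS for the same algorithm, under weaker hypotheses and with smaller constants. A moment computation, Ville's inequality and a change of measure replace their Lemmas B.4--B.17.
\item We prove all three regret bounds (their Corollaries 2.1 and 2.2) from first principles. One lemma on exponential weights serves both estimators.
\item We show that the two-timescale estimator already gives $\widetilde O(\sqrt T)$ regret. \citet{lwz} reached this rate by redesigning it.
\end{itemize}
Section~\ref{sec:main} states the results, and Section~\ref{sec:role} explains what the comparison saves. Appendix~\ref{app:related} credits the ingredients, and Appendices~\ref{app:tools} and~\ref{app:proofs} contain all proofs.

\subsection{Problem Setting}

A model $M$ assigns to each decision $\pi\in\Pi$ a law for a reward and an observation. Write $f^M(\pi)$ for the mean reward. The learner knows a class $\cM$ containing the true model $\Ms$, and $v^\star=\max_\pi f^{\Ms}(\pi)$. There are $T=Kn$ rounds, grouped into $K$ epochs of $n$ rounds. Given the earlier epochs, each decision in epoch $k$ has a law $p^k$ chosen by the learner. The regret is
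\[
\Reg=n\sum_{k=1}^K\E_{\pi\sim p^k}\big[v^\star-f^{\Ms}(\pi)\big].
\]

\paragraph{Additional notation.}
The symbol $\lesssim$ hides an absolute constant, and $x^+=\max\{x,0\}$. Given a filtration $(\cF_k)$, we write $\E_{k-1}=\E[\,\cdot\mid\cF_{k-1}]$. The class $\cQ$ is always finite, of size $N\ge2$. For $\delta\in(0,1)$ we put
\[
\Lambda=\log(2N^2/\delta),\qquad\text{so that}\qquad 2\le\Lambda\le3\log(N/\delta).
\]

\subsection{Background: Optimistic Estimation-to-Decisions}

Let $\Psi$ be a set of hypotheses, such as models or their sufficient statistics. Each $\psi\in\Psi$ predicts an optimal value $v(\psi)$. Fix a divergence $D^\pi(\psi\|M)\ge0$ and $\gamma>0$. The optimistic DEC is
\begin{equation}\label{eq:dec}
\odec^D_\gamma=\sup_{\mu\in\Delta(\Psi)}\ \inf_{p\in\Delta(\Pi)}\ \sup_{M\in\cM}\
\E_{\pi\sim p}\E_{\psi\sim\mu}\big[v(\psi)-f^M(\pi)-\gamma D^\pi(\psi\|M)\big].
\end{equation}
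In epoch $k$, the algorithm \textsf{E2D.Opt} receives $\mu^k\in\Delta(\Psi)$ from an estimator and uses a minimizer $p^k$ in \eqref{eq:dec} for $\mu=\mu^k$. The estimator is charged
\[
\OptEst^D_\gamma=\sum_{k=1}^K\E_{\pi\sim p^k}\E_{\psi\sim\mu^k}\big[D^\pi(\psi\|\Ms)+\gamma^{-1}(v^\star-v(\psi))\big].
\]

\begin{theorem}[FGQRS, Theorems 2.1 and 2.2]\label{thm:red}
For every estimator and every $n\ge1$, \textup{\textsf{E2D.Opt}} satisfies
$\Reg\le T\cdot\odec^D_\gamma+\gamma n\cdot\OptEst^D_\gamma$ almost surely.
\end{theorem}

Thus any high-probability bound on $\OptEst^D_\gamma$ gives a regret bound with the same probability.

\section{Model-Free Guarantees by Change of Measure}\label{sec:main}

\subsection{Optimistic Estimation: Algorithm and Main Result}\label{sec:online}

We begin with an online problem over an abstract class $\cQ$. At step $k$, for every $Q\in\cQ$ and $h=1,\dots,H$, the learner observes $\cF_k$-measurable
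\[
\text{predictions } u_h^k(Q)\in[0,1],\qquad
\text{targets } y_h^k(Q)\in[0,2],\qquad
\text{costs } c^k(Q)\in[0,1].
\]
We assume completeness and realizability in the following form. There is an unknown map $\cT:\cQ\to\cQ$, with a fixed point $\Qs$, such that
\begin{equation}\label{eq:complete}
\E\big[y_h^k(Q)\mid\cF_{k-1},\,u_h^k(\cdot)\big]=u_h^k(\cT Q)\qquad\text{for all }k,h,Q.
\end{equation}
The squared residual and the excess cost of $Q$ are
\[
e^k(Q)=\E_{k-1}\Big[\frac1H\sum_{h=1}^H\big(u_h^k(Q)-u_h^k(\cT Q)\big)^2\Big],\qquad
\iota^k(Q)=\E_{k-1}\big[c^k(Q)-c^k(\Qs)\big].
\]

\paragraph{The estimator.}
For $G,Q\in\cQ$ let $\ell^k(G,Q)=\frac1H\sum_h(u_h^k(G)-y_h^k(Q))^2$. The two-timescale estimator, which FGQRS adapt from \citet{az}, has parameters $\eta,\beta>0$ and outputs the distribution $\mu^k$ defined by
\begin{equation}\label{eq:alg}
\begin{aligned}
q^k(G\mid Q)&\propto\exp\Big(-\frac18\sum_{i<k}\ell^i(G,Q)\Big),\\
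J^k(Q)&=\ell^k(Q,Q)+8\log\E_{G\sim q^k(\cdot\mid Q)}\exp\big(-\ell^k(G,Q)/8\big),\\
\mu^k(Q)&\propto\exp\Big(-\eta\sum_{i<k}\big[J^i(Q)+\beta c^i(Q)\big]\Big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:online}
Let $\beta\le1$ and $\eta\le1/(32\Lambda)$. With probability at least $1-\delta$,
\[
\Err:=\sum_{k=1}^K\E_{Q\sim\mu^k}\big[e^k(Q)+12\beta\iota^k(Q)\big]
\le\frac{17\log N}{\eta}+9\beta^2K+192\,\eta\beta\Lambda K.
\]
\end{theorem}

This contains Theorem B.1 of FGQRS, which assumes $\eta<2^{-16}/(\log(NK/\delta)+1)$ and bounds the same sum by
\[
2^{16}\big(\eta^{-1}\log N+\beta^2K+\eta\beta K\log(NK/\delta)\big).
\]
To recover their statement, take $u_h,y_h,c$ to be their three losses, and let $\cF_{k-1}$ be generated by their history together with the current covariates $x^k_{1:H}$. Their independence assumption across $h$ is not needed.

\subsection{Application to Model-Free Reinforcement Learning}

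Now let each $M\in\cM$ be an episodic MDP of horizon $H$, with a common initial distribution, and let $\Pi$ consist of the randomized non-stationary policies. Rewards are nonnegative and sum to at most $1$ in each episode. Elements of $\cQ$ are tuples $Q=(Q_1,\dots,Q_H)$ of $[0,1]$-valued functions of a state and an action. We assume that $\cQ$ contains the optimal value function $\Qs$ of $\Ms$.

Write $Q_h(s)=\max_aQ_h(s,a)$, $Q_{H+1}=0$ and $z_h=(s_h,a_h,r_h,s_{h+1})$, and let $\pi_Q$ be the greedy policy of $Q$. We take $\Psi=\cQ$ and $v(Q)=\E[Q_1(s_1)]$, so $v(\Qs)=v^\star$.

\paragraph{Bilinear classes.}
We use the version of the definition of \citet{du} adopted by FGQRS, in matrix form. We are given policies $\pi^{\rm est}_Q$ and discrepancies $\ell_h^{\rm est}(Q;z_h)\in[-L,L]$, where $L\ge1$, with $\E^{\Ms,\pi}[\ell_h^{\rm est}(\Qs;z_h)]=0$ for all $\pi$. Let $\pi_Q^{(h)}$ follow $\pi_Q$ before step $h$ and $\pi_Q^{\rm est}$ from step $h$ on. The class is \emph{bilinear of dimension $d\ge1$} if, for every $M\in\cM$ and $h$, some matrix $A_h\in\mathbb R^{\cQ\times\cQ}$ of rank at most $d$ satisfies
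\begin{align}
\big|\E^{M,\pi_Q}[Q_h(s_h,a_h)-r_h-Q_{h+1}(s_{h+1})]\big|&\le|A_h(Q,Q)|,\label{eq:bi1}\\
\big|\E^{M,\pi_Q^{(h)}}[\ell^{\rm est}_h(G;z_h)]\big|&=|A_h(Q,G)|\label{eq:bi2}
\end{align}
for all $Q,G\in\cQ$. It is \emph{on-policy} if $\pi_Q^{\rm est}=\pi_Q$.

Let $\cT_h^M$ be the Bellman operator of $M$ at step $h$. We call $\cQ$ \emph{complete} if $\cT Q:=(\cT_h^{\Ms}Q_{h+1})_{h\le H}$ lies in $\cQ$ for every $Q\in\cQ$. The two divergences are
\[
D^\pi_{\sf bi}(Q\|M)=\sum_h\big(\E^{M,\pi}[\ell_h^{\rm est}(Q;z_h)]\big)^2,\qquad
D^\pi_{\sf sbe}(Q\|M)=\sum_h\E^{M,\pi}\big[(Q_h-\cT^M_hQ_{h+1})(s_h,a_h)^2\big].
\]

\paragraph{Estimation with completeness.}
Take $n=H$, and let $z_h^k$ be the $h$-th transition of the $h$-th episode of epoch $k$. Run \eqref{eq:alg} with $\beta=1/(12\gamma H)$ and
\[
u_h^k(Q)=Q_h(s_h^k,a_h^k),\qquad y_h^k(Q)=r_h^k+Q_{h+1}(s_{h+1}^k),\qquad
c^k(Q)=1-\frac1n\sum_{l=1}^nQ_1(s_1^{k,l}),
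\]
where $l$ indexes the episodes of the epoch. This is the estimator of FGQRS. We also allow $n=1$, in which case all $H$ transitions come from one episode.

\begin{proposition}\label{prop:sbe}
If $\cQ$ is complete, $\gamma\ge1$ and $\eta\le1/(32\Lambda)$, then with probability at least $1-\delta$,
\[
\OptEst^{\sf sbe}_\gamma=H\cdot\Err\lesssim\frac{H\log N}{\eta}+\frac{\eta\Lambda K}{\gamma}+\frac K{\gamma^2H}.
\]
\end{proposition}

\paragraph{Estimation without completeness.}
In epoch $k$, draw one policy from $p^k$ and run it for $n$ episodes.\footnote{This is the sampling rule that FGQRS analyze: their Lemma C.1 centers each batch mean at a single policy. Their pseudocode redraws the policy in every episode, which would let discrepancies of opposite sign cancel in the mean. Theorem~\ref{thm:red} and Proposition~\ref{prop:sbe} hold under either rule.} Their second estimator, with learning rate $1/(8HL^2)$, is
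\begin{equation}\label{eq:algbi}
\mu^k(Q)\propto\exp\bigg(-\frac1{8HL^2}\sum_{i<k}\bigg[\sum_h\Big(\frac1n\sum_{l=1}^n\ell_h^{\rm est}(Q;z_h^{i,l})\Big)^2-\frac{v(Q)}{8\gamma}\bigg]\bigg).
\end{equation}

\begin{proposition}\label{prop:bi}
For $\gamma\ge1$, with probability at least $1-\delta$, the estimator \eqref{eq:algbi} satisfies
\[
\OptEst_\gamma^{\sf bi}\lesssim HL^2(\Lambda+K/n)+K/\gamma^2.
\]
\end{proposition}

\paragraph{Bounding the DEC.}
The bilinear structure enters only through the following bound.

\begin{proposition}\label{prop:dec}
A bilinear class of dimension $d$ has $\odec^{\sf bi}_\gamma\le H\sqrt{d/\gamma}$ for all $\gamma>0$. If it is on-policy, then $\odec^{\sf bi}_\gamma\le Hd/(4\gamma)$.
\end{proposition}

\paragraph{Regret bounds.}
Substituting these propositions into Theorem~\ref{thm:red} gives the model-free guarantees.

\begin{theorem}\label{thm:rl}
Let $\cM$ be bilinear of dimension $d$. In each case below, \textup{\textsf{E2D.Opt}} with suitable parameters satisfies the stated bound with probability at least $1-\delta$.
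\begin{enumerate}
\item[(a)] In the on-policy case, with estimator \eqref{eq:algbi}: $\Reg\lesssim H(dL^2\Lambda)^{1/2}\,T^{3/4}$.
\item[(b)] In general, with estimator \eqref{eq:algbi}: $\Reg\lesssim H(dL^2\Lambda)^{1/3}\,T^{5/6}$.
\item[(c)] In the on-policy case, if $\cQ$ is complete and $\ell_h^{\rm est}(Q;z_h)=Q_h(s_h,a_h)-r_h-Q_{h+1}(s_{h+1})$, with estimator \eqref{eq:alg}: $\Reg\lesssim Hd^{1/3}\Lambda^{2/3}\,T^{2/3}$.
\end{enumerate}
\end{theorem}

The powers of $H$, $d$, $L$ and $T$ are those of Corollaries 2.1 and 2.2 of FGQRS. Their powers of the logarithm are $1/2$, $1/2$ and $4/5$, so Theorem~\ref{thm:rl} implies their bounds.

\section{Understanding the Role of the Two Timescales}\label{sec:role}

\subsection{Why Is the Proof Short?}

A learner who knew $\cT$ could run ordinary exponential weights, with rate $\eta$, on the loss $\ell^k(Q,Q)-\ell^k(\cT Q,Q)+\beta c^k(Q)$. Call its distribution $\nu^k$. The inner update in \eqref{eq:alg} telescopes, and gives
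\[
\mu^k(Q)\propto\nu^k(Q)\,Z^k(Q)^{-8\eta},\qquad Z^k(Q)=1/q^k(\cT Q\mid Q).
\]
With high probability, $0\le\log Z^k(Q)\le\Lambda$ for all $k$ and $Q$. So the slow outer rate $\eta\lesssim1/\Lambda$ keeps $\mu^k/\nu^k$ close to $1$.

FGQRS also bound $\log Z^k$, but they use it to track the potential $\E_{Q\sim\mu^k}\log Z^k(Q)$ from one step to the next. Both the measure and the integrand move, and most of their lemmas serve to control the resulting terms. Our proof never compares $\mu^k$ with $\mu^{k+1}$, so those terms do not arise.

\subsection{A Faster Rate for the Same Estimator}

The term $\eta\beta\Lambda K$ in Theorem~\ref{thm:online} is the cost of changing measure in the signed quantity $\iota^k$, and it is responsible for the exponent $2/3$. In reinforcement learning, $\iota^k(Q)=v^\star-v(Q)$ does not vary with $k$, and the cost is much smaller. The following refinement is not used in the results above.

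\begin{proposition}\label{prop:fast}
In Theorem~\ref{thm:online}, suppose that every $\iota^k$ equals one deterministic function $\iota$. Then with probability at least $1-2\delta$,
\[
\Err\lesssim\eta^{-1}\log N+\Lambda\log N\log(eK)+\beta^2K.
\]
Consequently, under the hypotheses of Theorem~\ref{thm:rl}(c), the estimator \eqref{eq:alg} with $n=1$ and suitable $\eta,\gamma$ gives $\Reg\lesssim H\Lambda\sqrt{dT\log(eT)}$ with the same probability.
\end{proposition}

\appendix

\section{Additional Related Work}\label{app:related}

The closest later work is \citet{lwz}. They replace the optimistic DEC by a coefficient that is never larger, and redesign both estimators. Under completeness they add a bias to the outer loss of the two-timescale scheme and obtain $\sqrt T$ expected regret. Proposition~\ref{prop:fast} gives this rate with high probability, up to logarithms, with no bias term. They also improve the exponents in Theorem~\ref{thm:rl}(a,b) to $2/3$ and $7/9$ and treat adversarial rewards. We do not recover those results.

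\citet{jin} and \citet{dann} obtain $\sqrt T$ regret under completeness with other algorithms. They control the error of the current hypothesis on past data. Theorem~\ref{thm:red} requires its error on the next, adaptively chosen, distribution.

Most of our ingredients are known.
\begin{itemize}
\item Debiasing a temporal-difference loss by a second fit goes back to \citet{antos}. Centering the loss at $\cT Q$, and the resulting log-partition form of the posterior, are from \citet{dann}. The two learning rates are due to \citet{az}.
\item The moment bound \eqref{eq:mom} and the uniform bound on $Z^k$ correspond to Lemmas B.7 and B.14 of FGQRS. We reprove both.
\item Lemma~\ref{lem:ew} combines the usual potential argument \citep{plg} with an exponential martingale bound of the kind used by \citet{dec}.
\item Proposition~\ref{prop:dec} is Proposition 2.2 of FGQRS. Its proof uses posterior sampling with forced exploration \citep{dec}, the value decomposition of \citet{jiang}, and the trace argument of \citet{rvr}.
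\end{itemize}
What we believe to be new is the use of the bound on $Z^k$ as a bound on the density ratio $\mu^k/\nu^k$, which removes the need to analyze the two updates jointly.

\section{Technical Tools}\label{app:tools}

We use two standard facts. First, $\exp(-x)\le1-x+x^2$ for $|x|\le1$. Second, by the inequality of \citet{ville}, a nonnegative supermartingale started at a constant $a$ stays at most $a/\delta$ at all times with probability at least $1-\delta$.

\subsection{Exponential Weights}

\begin{lemma}\label{lem:ew}
Let $X^k:\cQ\to[-8,8]$ be $\cF_k$-measurable with $X^k(\Qs)=0$. Let $0<\eta\le1/8$ and $\nu^k(Q)\propto\exp(-\eta\sum_{i<k}X^i(Q))$. With probability at least $1-\delta$,
\[
\sum_{k=1}^K\E_{Q\sim\nu^k}\E_{k-1}\Big[X^k(Q)-\frac18X^k(Q)^2\Big]\le\frac{\log N}\eta+8\log\frac1\delta.
\]
\end{lemma}

\begin{proof}
Put $U_k=\E_{\nu^k}\exp(-X^k/8)$. Jensen's inequality, telescoping and $X^k(\Qs)=0$ give
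\[
\prod_kU_k^{8\eta}\ge\prod_k\E_{\nu^k}\exp(-\eta X^k)=\frac1N\sum_Q\exp\Big(-\eta\sum_kX^k(Q)\Big)\ge\frac1N.
\]
The product $\prod_k(U_k/\E_{k-1}U_k)$ has mean $1$, so it is at most $1/\delta$ with probability at least $1-\delta$. On this event,
\[
\sum_k(1-\E_{k-1}U_k)\le-\sum_k\log\E_{k-1}U_k\le\frac{\log N}{8\eta}+\log\frac1\delta.
\]
Finally, $8(1-U_k)\ge\E_{\nu^k}[X^k-(X^k)^2/8]$, and $\nu^k$ is $\cF_{k-1}$-measurable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:online}}

\paragraph{Step 1: Moments.}
Let $\xi^k(G,Q)=\ell^k(G,Q)-\ell^k(\cT Q,Q)\in[-4,4]$. This is the average over $h$ of $b_h^2+2b_hw_h$, where
\[
b_h=u_h^k(G)-u_h^k(\cT Q)\in[-1,1],\qquad w_h=u_h^k(\cT Q)-y_h^k(Q).
\]
Under the conditioning in \eqref{eq:complete}, $b_h$ is fixed, and $w_h$ has mean zero and variance at most $1$, since $y_h^k\in[0,2]$. So $b_h^2+2b_hw_h$ has mean $b_h^2$ and second moment at most $5b_h^2$. Averaging over $h$ and using convexity of the square,
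\begin{equation}\label{eq:mom}
\E_{k-1}[\xi^k(G,Q)^2]\le5\,\E_{k-1}[\xi^k(G,Q)],\qquad\E_{k-1}[\xi^k(Q,Q)]=e^k(Q).
\end{equation}

\paragraph{Step 2: The learner who knows $\cT$.}
Let $X^k(Q)=\xi^k(Q,Q)+\beta(c^k(Q)-c^k(\Qs))$, and define $\nu^k$ as in Lemma~\ref{lem:ew}. Then $|X^k|\le5$, and $X^k(\Qs)=0$ because $\cT\Qs=\Qs$. By \eqref{eq:mom} and $(a+b)^2\le\frac65a^2+6b^2$, we have $\E_{k-1}[X^k(Q)^2]\le6e^k(Q)+6\beta^2$. Hence
\begin{equation}\label{eq:drift}
\E_{k-1}\Big[X^k(Q)-\frac18X^k(Q)^2\Big]\ge\frac14e^k(Q)+\beta\iota^k(Q)-\frac34\beta^2.
\end{equation}
Lemma~\ref{lem:ew} asks only that the $X^k$ be adapted, so it applies however the data were collected. Multiply its conclusion by $12$ and use $96\log(2/\delta)\le3/\eta\le5\log N/\eta$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:ideal}
\sum_k\E_{\nu^k}\big[3e^k+12\beta\iota^k\big]\le\frac{17\log N}\eta+9\beta^2K.
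\end{equation}

\paragraph{Step 3: Change of measure.}
Define
\[
Z^k(Q)=\sum_{G\in\cQ}\exp\Big(-\frac18\sum_{i<k}\xi^i(G,Q)\Big).
\]
Since $\ell^i(G,Q)-\xi^i(G,Q)$ does not depend on $G$, replacing $\ell$ by $\xi$ in \eqref{eq:alg} changes neither $q^k$ nor $J^k$. Thus $J^k(Q)=\xi^k(Q,Q)+8\log\big(Z^{k+1}(Q)/Z^k(Q)\big)$. The logarithms telescope and $Z^1\equiv N$, so
\[
\mu^k(Q)\propto\nu^k(Q)\,Z^k(Q)^{-8\eta}.
\]

The term $G=\cT Q$ shows that $Z^k(Q)\ge1$. For an upper bound, \eqref{eq:mom} gives
\[
\E_{k-1}\exp(-\xi^k/8)\le1-\tfrac3{64}\E_{k-1}\xi^k\le1.
\]
So $\sum_QZ^k(Q)$ is a nonnegative supermartingale started at $N^2$. By Ville's inequality, with probability at least $1-\delta/2$, we have $\log Z^k(Q)\le\Lambda$ for all $k$ and $Q$. On this event, both $Z^k(Q)^{-8\eta}$ and its average under $\nu^k$ lie in $[\exp(-8\eta\Lambda),1]$. Therefore
\begin{equation}\label{eq:ratio}
|\mu^k(Q)-\nu^k(Q)|\le\theta\,\nu^k(Q)\quad\text{for all }k,Q,\qquad\text{where }\theta=16\eta\Lambda\le\tfrac12.
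\end{equation}
Since $e^k\ge0$ and $|\iota^k|\le1$, it follows that
\[
\E_{\mu^k}\big[e^k+12\beta\iota^k\big]\le\E_{\nu^k}\big[3e^k+12\beta\iota^k\big]+12\beta\theta.
\]
Sum over $k$ and apply \eqref{eq:ideal}. \qed

\section{Remaining Proofs}\label{app:proofs}

\subsection{Proofs from Sections 1 and~\ref{sec:main}}

Here $\cF_k$ is generated by the first $k$ epochs.

\begin{proof}[Proof of Theorem~\ref{thm:red}]
For any $\pi$ and $\psi$, writing $D=D^\pi(\psi\|\Ms)$,
\[
v^\star-f^{\Ms}(\pi)=\big[v(\psi)-f^{\Ms}(\pi)-\gamma D\big]+\gamma\big[D+\gamma^{-1}(v^\star-v(\psi))\big].
\]
Average over $\pi\sim p^k$ and $\psi\sim\mu^k$. The first bracket contributes at most $\odec_\gamma^D$, by the choice of $p^k$ and because $\Ms\in\cM$. Sum over $k$ and multiply by $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sbe}]
The Markov property gives \eqref{eq:complete}, and the Bellman equation gives $\cT\Qs=\Qs$. Moreover, $He^k(Q)=\E_{\pi\sim p^k}D_{\sf sbe}^\pi(Q\|\Ms)$ and $\iota^k(Q)=v^\star-v(Q)$. As $12\beta H=1/\gamma$, we get $\OptEst_\gamma^{\sf sbe}=H\cdot\Err$. Apply Theorem~\ref{thm:online}.
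\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bi}]
Put $\beta=1/(8\gamma HL^2)$, $\iota(Q)=v^\star-v(Q)$ and
\[
Y^k(Q)=\frac1{HL^2}\sum_h\Big(\frac1n\sum_l\ell_h^{\rm est}(Q;z_h^{k,l})\Big)^2\in[0,1].
\]
Then \eqref{eq:algbi} is the distribution of Lemma~\ref{lem:ew} for $\eta=1/8$ and $X^k(Q)=Y^k(Q)-Y^k(\Qs)+\beta\iota(Q)$. Since $X^k(Q)^2\le2Y^k(Q)+2Y^k(\Qs)+2\beta^2$,
\[
X^k(Q)-\tfrac18X^k(Q)^2\ge\tfrac18Y^k(Q)+\beta\iota(Q)-\tfrac54Y^k(\Qs)-\tfrac14\beta^2.
\]
Given the policy of the epoch, its $n$ episodes are i.i.d. Jensen's inequality gives $HL^2\,\E_{k-1}Y^k(Q)\ge\E_{\pi\sim p^k}D^\pi_{\sf bi}(Q\|\Ms)$. The discrepancies of $\Qs$ are centered, so $\E_{k-1}Y^k(\Qs)\le1/n$. Lemma~\ref{lem:ew} now yields
\[
\frac{\OptEst^{\sf bi}_\gamma}{8HL^2}\le8\log\frac N\delta+\frac{5K}{4n}+\frac{\beta^2K}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
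Fix $\mu\in\Delta(\cQ)$ and $M\in\cM$. For each $h$, let $B$ have entries $\pm\sqrt{\mu(Q)\mu(G)}\,A_h(Q,G)$, with one sign per row chosen to make the diagonal nonnegative. The orthogonal projection $P$ onto the range of $B$ has rank at most $d$, so
\[
\E_{Q\sim\mu}|A_h(Q,Q)|=\operatorname{tr}(PB)\le\|P\|_F\|B\|_F\le\sqrt{d\,\E_{Q\sim\mu}\E_{G\sim\mu}A_h(Q,G)^2}.
\]
Put $\Gamma=\sum_h\E_{Q\sim\mu}\E_{G\sim\mu}A_h(Q,G)^2$. The expectations in \eqref{eq:bi1} telescope over $h$ to $v(Q)-f^M(\pi_Q)$. By Cauchy--Schwarz,
\[
\E_{Q\sim\mu}\big[v(Q)-f^M(\pi_Q)\big]\le\sqrt{Hd\,\Gamma}.
\]

In the on-policy case, let $p$ be the law of $\pi_Q$ for $Q\sim\mu$. By \eqref{eq:bi2}, the objective in \eqref{eq:dec} is at most $\sqrt{Hd\,\Gamma}-\gamma\Gamma\le Hd/(4\gamma)$.

In general, put $\alpha=\frac H2\sqrt{d/\gamma}$. We may assume $\alpha\le1$, since the objective never exceeds $1$. Let $p$ draw $Q\sim\mu$, then play $\pi_Q$ with probability $1-\alpha$ and each $\pi_Q^{(h)}$ with probability $\alpha/H$. This loses at most $\alpha$ in reward, and by \eqref{eq:bi2} the expected divergence is at least $\alpha\Gamma/H$. So the objective is at most
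\[
\alpha+\sqrt{Hd\,\Gamma}-\frac{\gamma\alpha}H\Gamma\le\alpha+\frac{H^2d}{4\alpha\gamma}=H\sqrt{d/\gamma}.
\]
In both cases $p$ does not depend on $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rl}]
We always have $\Reg\le T$, and regret is nondecreasing in time. Our batch sizes satisfy $n\le T$, so rounding $T$ up to a multiple of $n$ costs only a constant factor.

For (a) and (b), take $n=\lceil\sqrt T\rceil$. For $\gamma\ge1$, Theorem~\ref{thm:red} and Proposition~\ref{prop:bi} give
\[
\Reg\lesssim T\cdot\odec_\gamma^{\sf bi}+\gamma HL^2\Lambda\sqrt T+T/\gamma.
\]
Apply Proposition~\ref{prop:dec}, with $\gamma=(d/(L^2\Lambda))^{1/2}T^{1/4}$ for (a) and $\gamma=(dT/(L^4\Lambda^2))^{1/3}$ for (b). If the chosen $\gamma$ is less than $1$, the claimed bound exceeds $T$ and holds trivially.

For (c), Jensen's inequality gives $D_{\sf sbe}\ge D_{\sf bi}$, so $\odec^{\sf sbe}_\gamma\le Hd/(4\gamma)$. With $n=H$, Theorem~\ref{thm:red} and Proposition~\ref{prop:sbe} give
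\[
\Reg\lesssim\frac{HdT}\gamma+\frac{\gamma H^2\Lambda}\eta+\eta\Lambda T.
\]
Let $\rho=H(d\Lambda^2/T)^{1/3}$. The claim is $\Reg\lesssim\rho T$, which is trivial if $\rho>1/32$. Otherwise $T\ge H$, the choices $\eta=\rho/\Lambda$ and $\gamma=Hd/\rho$ are admissible, and each of the three terms equals $\rho T$.
\end{proof}

\subsection{Proof from Section~\ref{sec:role}}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Keep the notation and the two events from the proof of Theorem~\ref{thm:online}. Using $|\iota|=2\iota^+-\iota$ and $1+\theta\le3(1-\theta)$ in \eqref{eq:ratio},
\begin{equation}\label{eq:refined}
\E_{\mu^k}\big[e^k+12\beta\iota\big]\le(1-\theta)\,\E_{\nu^k}\big[3e^k+12\beta\iota\big]+24\,\theta\beta\,\E_{\nu^k}\iota^+.
\end{equation}
In view of \eqref{eq:ideal}, it remains to bound the last term.

Let $S^k=\sum_{i<k}X^i$. By \eqref{eq:drift}, $\E_{k-1}\exp(-X^k/8)\le\exp(-(\beta\iota-\beta^2)/8)$ pointwise on $\cQ$. Hence
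\[
\sum_Q\exp\Big(\tfrac18\big[(k-1)(\beta\iota(Q)-\beta^2)-S^k(Q)\big]\Big)
\]
is a nonnegative supermartingale started at $N$. Since $8\log(N/\delta)\le1/\eta$, Ville's inequality shows that with probability at least $1-\delta$, for all $k$ and $Q$,
\[
(k-1)\beta\iota(Q)^+\le(k-1)\beta^2+S^k(Q)^++1/\eta.
\]
Also $\E_{\nu^k}\exp(\eta S^k)=N/\sum_Q\exp(-\eta S^k(Q))\le N$, because $S^k(\Qs)=0$. Jensen's inequality and $\exp(x^+)\le1+\exp(x)$ then give $\E_{\nu^k}(S^k)^+\le\eta^{-1}\log(N+1)$. Therefore
\[
\beta\,\E_{\nu^k}\iota^+\lesssim\beta^2+\frac{\log N}{\eta k},
\]
the case $k=1$ being trivial. Summing \eqref{eq:refined} over $k$, with $\theta=16\eta\Lambda\le1/2$, proves the first claim.

For the second claim take $n=1$ and $\eta=1/(32\Lambda)$. Since $\OptEst^{\sf sbe}_\gamma=H\cdot\Err$, Theorem~\ref{thm:red} gives, for $\gamma\ge1$,
\[
\Reg\lesssim HdT/\gamma+\gamma H\Lambda^2\log(eT).
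\]
Choose $\gamma=\Lambda^{-1}\sqrt{dT/\log(eT)}$. If this is less than $1$, the claimed bound exceeds $T$.
\end{proof}

\end{document}
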